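# Sharp mean local error of neighbor-gradient updates for the planar anisotropic eikonal equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately the gradient at a neighboring grid node predicts the optimal control of a planar min-time problem. The Neighbor-Gradient Single-Pass Method of Ho, Pak, Jo and Kim relies on this prediction and is motivated by a local error of order $h^2$. We study that error with exact values and gradients, averaged over the nodes in a compact subset of the domain. For smooth, uniformly convex speed profiles with Lipschitz dependence on position, we prove that it is $O(h^2\sqrt{\log(1/h)})$. We then construct uniformly Lipschitz speeds, depending on the grid, which attain this bound even if the best accepted neighbor is chosen at every node. For a polygonal profile the worst case is of order $h$. The main step is an endpoint regularity theorem for the uniformly convex case: the interior set where $|\nabla u(x+z)-\nabla u(x)|>2^{-k}$ has area at most $b_k4^k|z|$, with $(b_k)$ square summable. No smaller class of sequences suffices, even for isotropic speeds.

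## 1. Introduction

Travel times in optimal control, seismology and geometry are described by the anisotropic eikonal equation

$$\max_{a\in S_1}\{-f(x,a)\,a\cdot\nabla u(x)\}=1\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{1.1}$$

Here $\Omega\subset\mathbf R^2$, $S_1$ is the unit circle, and $f(x,a)$ is the speed at $x$ in the direction $a$.

The Fast Marching Method ([2, 3]) solves the isotropic equation in a single pass. The Ordered Upwind Method ([4, 5]) handles anisotropy by searching the accepted front for the best direction. The limitations of local single-pass methods are discussed in [6], and a recent narrow band solver is given in [7].

The Neighbor-Gradient Single-Pass Method ([1]) dispenses with the search. It updates a node $x$ along the direction that would be optimal if $\nabla u(x)$ were equal to the gradient at an accepted neighbor. For Lipschitz $f$, Lemma 2.2 of [1] asserts that these gradients differ by $O(h)$, and Theorem 2.1 of [1] asserts that the resulting local error is $O(h^2)$. Such bounds cannot be uniform over the nodes, since a shock may separate a node from its neighbor. They could still hold in the mean, and this raises two questions.

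The first question is how large the set can be on which neighboring gradients differ by a given amount. For smooth, uniformly convex profiles with Lipschitz dependence on $x$ (condition (A) below), we prove on compact sets $K\subset\Omega$ that

$$\big|\{x\in K:|\nabla u(x+z)-\nabla u(x)|>2^{-k}\}\big|\le b_k4^k|z|,\qquad \sum_k b_k^2\le C,$$

for small $z$. Conversely, every square summable sequence occurs as a lower bound for some isotropic Lipschitz speed.

The second question is whether the local error is $O(h^2)$ in the mean. It is not. Table 1.1 gives the answer.

| Speed | Worst-case mean local error | Reference |
|---|---|---|
| (A), smooth in $x$ | $O(h^2)$ | Remark 3.1 |
| (A), Lipschitz in $x$ | exactly of order $h^2\sqrt{\log(1/h)}$ | Theorems 3.1, 5.1 |
| polygonal profile, Lipschitz in $x$ | exactly of order $h$ | Theorem 5.2 |

Table 1.1 Worst case over speeds with fixed bounds and Lipschitz constant (fixed higher derivative bounds in the first row)

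The lower bounds allow the best accepted neighbor to be chosen at every node. As in [1, Theorem 2.1], we use exact values and gradients, so we measure only the error due to the choice of direction. We make no claim about the global error of the full algorithm.

For smooth coefficients, $u$ is locally semiconcave and $\nabla u$ has locally bounded variation ([8]). For rough coefficients, semiconcavity holds with a fractional modulus ([8, 9]). In our argument this property alone gives only a bounded sequence $(b_k)$, hence a full factor $\log(1/h)$.

In the plane, (1.1) is related to a convex conservation law with a force. For such laws, regularity of order up to $1/3$ is proved in [10–12], under weaker assumptions on the force or the entropy production. Our Lemma 2.2 uses a one-sided quartic variant of the modified Kármán–Howarth–Monin identity of Goldman, Josien and Otto ([12]).

The closest earlier results are geometric. Naor and Young ([13]) and Chousionis, Li and Young ([14]) found a sharp fourth-power summability over scales for intrinsic Lipschitz graphs in the Heisenberg group. These graphs correspond to *continuous* solutions of the Burgers equation with bounded force. Our exponent is the counterpart of theirs, and the idea of superposing almost orthogonal perturbations along characteristics comes from [13]. Their theorems do not cover shocks, which produce the logarithm here.

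In Section 2, we prove the regularity theorem. In Section 3, we bound the mean local error. In Section 4, we construct solutions with as many shocks as the regularity theorem allows. Section 5 gives the lower bounds for the update, and Section 6 concludes. Two basic properties of the value function are proved in the Appendix.

## 2. Anisotropic min-time problem and regularity of the gradient

### 2.1 Statement of problem

Let $\Omega\subset\mathbf R^2$ be bounded, open and convex. Let $f$ be continuous, with $0<F_1\le f\le F_2$. The value function $u(x)$ is the least time needed to reach $\partial\Omega$ from $x$ under the dynamics $y'=f(y,a)a$. It is the unique viscosity solution of (1.1) ([18]). We put

$$H(x,p)=\max_{a\in S_1}\{-f(x,a)\,a\cdot p\},\qquad W=\tfrac12H^2,$$

and denote a maximizer by $a(x,p)$. In Sections 2 and 3 and in the Appendix we assume the following condition.

**(A)** $W(x,\cdot)$ is $C^2$ away from $0$, and there are $\lambda,L>0$ such that

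$$\lambda I\le W_{pp}\le\lambda^{-1}I,\qquad |W_p(x,p)-W_p(y,p)|\le L|p||x-y|.$$

For example, (A) holds for $f=(a\cdot M(x)a)^{-1/2}$ with $M$ Lipschitz and uniformly positive definite. Under (A), the maximizer $a=a(x,p)$ is unique for $p\ne0$, and $f(x,a)a=-H_p(x,p)$.

We fix a compact set $K\subset\Omega$. Unless stated otherwise, the positive constants $c,C$ depend only on $\Omega,K,F_1,F_2,\lambda,L$. We write $D_zv=v(\cdot+z)-v$ and $w_+=\max(w,0)$. Oscillations are taken up to null sets, and "semiconcave" means concave up to a quadratic function.

We extend $W$ to $x\in\mathbf R^2$ by nearest-point projection onto $\overline\Omega$. We say that $W$ is *regularized* if it has then been convolved in $x$ with a smooth mollifier. Both operations preserve (A).

### 2.2 One-sided estimates

For a function $v$ on an interval $J$, define

$$\mathcal I(v;J)=\iint_{y,y'\in J,\ y<y'}\frac{(v(y')-v(y))_+^4}{(y'-y)^3}\,dy\,dy',\qquad \mathcal I(v)=\mathcal I(v;\mathbf R).$$

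Only increases of $v$ are counted, so $\mathcal I$ can be finite in the presence of shocks.

**Lemma 2.1.** *Let $v\in L^4(\mathbf R)$ and $g\in L^2(\mathbf R)$. Let $\kappa$ have compact support in $(0,\infty)$, with $|\kappa(r)|\le r^{-2}$. Then, with an absolute constant $C$,*

$$\Big|\iint\kappa(r)\,(D_rv)_+^2\,D_rg\,dy\,dr\Big|\le C\,\mathcal I(v)^{1/2}\|g\|_2 .$$

*Proof.* Put $P_r=(D_rv)_+^2$ and $m(r)=\|P_r\|_2^2$, so that $\mathcal I(v)=\int_0^\infty m(r)r^{-3}dr$. The integral in the statement equals $\langle\Psi,g\rangle$, where $\Psi=\int\kappa(r)D_{-r}P_r\,dr$. Since $\langle D_{-r}P_r,D_{-s}P_s\rangle=\langle D_{-r}D_sP_r,P_s\rangle$,

$$\|\Psi\|_2^2\le4\iint_{0<s<r}\|D_sP_r\|_2\,m(s)^{1/2}\,\frac{dr\,ds}{r^2s^2}. \tag{2.1}$$

For real $\alpha,\beta$ we have

$$(\alpha_+^2-\beta_+^2)^2\le|\alpha_+^4-\beta_+^4|\le8\alpha_+^3(\alpha-\beta)_++\beta_+^4-\alpha_+^4 .$$

Take $\alpha=D_{r+s}v(y)$, and take for $\beta$ either $D_rv(y)$ or $D_rv(y+s)$. In both cases $\alpha-\beta$ is a translate of $D_sv$. Integration in $y$, Hölder's inequality and the triangle inequality give

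$$\|D_sP_r\|_2^2\le4\Theta(r,s),\qquad \Theta(r,s):=8m(r+s)^{3/4}m(s)^{1/4}+m(r)-m(r+s).$$

By the Cauchy–Schwarz inequality, the right side of (2.1) is at most

$$8\Big(\iint_{s<r}m(s)s^{-11/4}r^{-5/4}\Big)^{1/2}\Big(\iint_{s<r}\Theta(r,s)\,r^{-11/4}s^{-5/4}\Big)^{1/2}.$$

The first integral equals $4\mathcal I(v)$. For the second, we use

$$\int_s^\infty\big(m(r)-m(r+s)\big)r^{-11/4}dr\le\int_s^{2s}m(r)r^{-11/4}dr$$

and Young's inequality

$$m(r+s)^{3/4}m(s)^{1/4}\le m(r+s)(s/r)^{1/2}+m(s)(r/s)^{3/2}.$$

Each of the three resulting integrals is at most $C\mathcal I(v)$. Therefore $\|\Psi\|_2^2\le C\mathcal I(v)$. □

**Lemma 2.2.** *Let $U(t,y)$ be semiconcave on $S=(-3r,3r)^2$, and let $v=U_y$ take values in an interval $J\subset[-C_0,C_0]$. Suppose that $U_t+G(t,y,v)=0$ a.e., where $G\in C^2(S\times J)$ and*

$$C_0^{-1}\le G_{pp}\le C_0,\qquad |G_p|+|G_y|+|G_{py}|\le C_0 .$$

*Suppose also that $v(t,y+s)-v(t,y)\le C_0\sqrt s$ for $s>0$. Then*

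$$\int_{-r}^r\mathcal I\big(v(t,\cdot);(-r,r)\big)\,dt\le C,$$

*where $C$ depends only on $C_0$ and $r$, and not on the semiconcavity constant.*

*Proof.* The function $v$ has locally bounded variation and solves $v_t+\partial_y[G(t,y,v)]=0$. All its jumps are downward in $y$. Since $G$ is convex in $p$, the chain rule for BV functions gives the entropy inequalities ([16])

$$\partial_t\eta(v)+\partial_y[q(t,y,v)]\le q_y(t,y,v)+\eta'(v)g,\qquad g:=-G_y(t,y,v),$$

for convex $\eta\in C^2$ and $q\in C^1$ with $q_p=\eta'G_p$.

Write $k=v(t,y)$, $l=v(t,y+s)$, $w=l-k$, and

$$Q^-=\int_k^l3(l-\xi)_+^2G_p(t,y,\xi)\,d\xi,\qquad Q^+=\int_k^l3(\xi-k)_+^2G_p(t,y+s,\xi)\,d\xi .$$

We double the variables as in [15]. At $(t,y)$ we use the entropy $p\mapsto(v(t',y')-p)_+^3$, and at $(t',y')$ we use $p\mapsto(p-v(t,y))_+^3$. We add the inequalities and let the test function concentrate on $t=t'$, keeping $y$ and $y'=y+s$ independent. In the variables $(t,y,s)$, the result is

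$$\partial_tw_+^3+\partial_yQ^-+\partial_s(Q^+-Q^-)\le3w_+^2D_sg+Cw_+^3 \tag{2.2}$$

in the sense of distributions, where $D_s$ acts in $y$.

Both $Q^\pm$ vanish if $w\le0$, and $|Q^\pm|\le Cw_+^3$. For $w>0$,

$$Q^+-Q^-=3w\int_k^l(2\xi-k-l)\,G_p(t,y,\xi)\,d\xi+O(sw^3).$$

The first term on the right lies between $w^4/(2C_0)$ and $C_0w^4/2$. In particular, $|Q^+-Q^-|\le Cs^2$.

Choose $\chi\in C_c^\infty((-2r,2r)^2)$ with $0\le\chi\le1$ and $\chi=1$ on $(-r,r)^2$. For small $s_0$, choose a smooth $\kappa$ supported in $(s_0,r)$ and equal to $s^{-2}$ on $[2s_0,r/2]$, with $0\le\kappa\le s^{-2}$ and $|\kappa'|\le Cs^{-3}$.

We test (2.2) with $\chi^2\kappa$. All terms bounded by $Cw_+^3s^{-2}\le Cs^{-1/2}$ contribute $O(1)$. So does $\kappa'(Q^+-Q^-)$ on $(s_0,2s_0)$ and on $(r/2,r)$. Thus

$$c\iiint_{2s_0<s<r/2}\chi^2\frac{w_+^4}{s^3}\le C+3\iiint\kappa\chi^2w_+^2D_sg. \tag{2.3}$$

Extend $\tilde v=\chi v$ and $g$ by zero. Since $(D_s\tilde v)_+=\chi w_++O(s)$ and $w_+\le C_0\sqrt s$,

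$$(D_s\tilde v)_+^2=\chi^2w_+^2+O(s^{3/2}),\qquad (D_s\tilde v)_+^4\le\chi^2w_+^4+O(s^{5/2}).$$

The quantity $Z=\int\mathcal I(\tilde v(t,\cdot))\,dt$ is finite, because $U$ is semiconcave. By Lemma 2.1, the right side of (2.3) is at most $C(1+Z^{1/2})$. The range $s>r/2$ contributes $O(1)$ to $Z$. Letting $s_0\to0$, we obtain $Z\le C(1+Z^{1/2})$, and hence $Z\le C$. □

The next lemma converts this bound on increases into a bound on all oscillations. It uses a chaining argument of Garsia–Rodemich–Rumsey type ([17]).

**Lemma 2.3.** *Let $v$ be the derivative of a semiconcave function on an interval $J$, with $|J|\le1$ and $|v|\le C_0$. Let $N(\delta)$ be the least number of intervals partitioning $J$ on each of which $v$ has oscillation at most $\delta$. Then*

$$\sum_{k\ge0}\big(4^{-k}N(2^{-k})\big)^2\le C\big(1+C_0^2+\mathcal I(v;J)\big).$$

*Proof.* Take $v$ right-continuous. Starting from the left endpoint $y_0$, define

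$$y_{j+1}=\inf\{y>y_j:|v(y)-v(y_j)|>\delta/2\}$$

as long as this set is nonempty. Each step changes $v$ by at least $\delta/2$. Since $v$ has no upward jumps, each rising step changes it by exactly $\delta/2$. If there are $N_+$ rising steps, it follows that

$$N(\delta)\le1+2N_++4C_0/\delta. \tag{2.4}$$

Let $(\alpha,\beta)$ be a rising step. Then $v(\beta-)-v(\alpha+)=\delta/2$, and $w:=v(y')-v(y)\le\delta$ for $y,y'\in(\alpha,\beta)$. Divide $(\alpha,\beta)$ into consecutive intervals $J_i$, $i\in\mathbf Z$, of lengths $2^{-|i|}(\beta-\alpha)/3$. Let $v_i$ be the mean of $v$ on $J_i$. By Jensen's inequality,

$$(v_{i+1}-v_i)_+^5\le C|J_i|\iint_{\alpha<y<y'<\beta}\frac{w_+^5}{(y'-y)^3}.$$

Since $\sum_i(v_{i+1}-v_i)_+\ge\delta/2$, the double integral is at least $c\delta^5/(\beta-\alpha)$.

The rising steps have total length at most $1$, so the sum of their reciprocal lengths is at least $N_+^2$. Therefore

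$$\delta^4N_+^2\le C\iint_{y<y'}\frac{w_+^5}{\delta}\,\frac{\mathbf 1_{\{w\le\delta\}}}{(y'-y)^3}.$$

We sum over $\delta=2^{-k}$, using $\sum_{\delta\ge w}w_+^5/\delta\le2w_+^4$, and apply (2.4). □

### 2.3 The increments of the gradient

**Theorem 2.1.** *Assume (A). There are $r_0\ge c$ and numbers $b_k\ge0$ with $\sum_{k\ge0}b_k^2\le C$ such that, for all $k\ge0$ and $0<|z|\le r_0$,*

$$\big|\{x\in K:|D_z\nabla u(x)|>2^{-k}\}\big|\le b_k4^k|z|. \tag{2.5}$$

*Consequently,*

$$\int_K|\nabla u(x+z)-\nabla u(x)|^2dx\le C|z|\sqrt{\log(1/|z|)}. \tag{2.6}$$

*Proof.* (i) *Reduction to regularized $W$.* As the mollifier shrinks, the value functions converge uniformly. By (A.1) in the Appendix, their gradients converge a.e. near $K$ along a sequence. By Fatou's lemma, the best constants $b_k$ in (2.5), and the sum of their squares, are lower semicontinuous under this convergence. So it suffices to treat regularized $W$, with constants independent of the mollifier.

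(ii) *Oscillations along lines.* Fix $x_0\in K$ and apply Lemma 2 in the Appendix with a small constant $\theta$. On $B(x_0,\theta\rho)$ we have $u=\min_iu_i$, with boundedly many $u_i$ and $|\nabla u_i-p_i|\le C\theta$. Fix a pair $i,j$, possibly equal. Choose orthonormal vectors $e_1,e_2$, each making an angle of at least $\pi/8$ with both lines $\mathbf RH_p(x_0,p_i)$ and $\mathbf RH_p(x_0,p_j)$.

Let $y$ be the coordinate along either vector and $t$ the coordinate along the other, with origin $x_0$. Orient $t$ so that $W_{p_t}(x_0,p_i)\ge c$. By the implicit function theorem, in a neighborhood of $(x_0,p_i)$ of size $c$, the equation $W=1/2$ reads $p_t+G(t,y,p_y)=0$. Here $G$ is $C^2$, and

$$G_p=\frac{W_{p_y}}{W_{p_t}},\qquad \nabla_xG=\frac{W_x}{W_{p_t}},\qquad G_{pp}=\frac{\nu\cdot W_{pp}\nu}{W_{p_t}},\quad \nu=(-G_p,1).$$

By (A), $\nabla_xG$ is bounded and $G$ satisfies the bounds of Lemma 2.2. The remaining hypotheses of that lemma follow from Lemma 1 in the Appendix. For small $\theta$, Lemma 2.2 therefore applies to $u_i$ with $r=\theta\rho/6$. The same holds for $u_j$.

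Consider the segments crossing the square $(-r,r)^2$ parallel to $e_1$ or $e_2$. Partition each into the fewest intervals on which both $\nabla u_i$ and $\nabla u_j$ have oscillation at most $\delta$. Let $\mathcal N(\delta)$ be the number of intervals, integrated over both families of segments. The gradient $(-G(t,y,v),v)$ is a Lipschitz function of $(y,v)$. Hence Lemmas 2.2 and 2.3 and the Cauchy–Schwarz inequality give

$$\sum_k\big(4^{-k}\mathcal N(2^{-k})\big)^2\le C. \tag{2.7}$$

(iii) *Passing to the minimum.* Let $|z|\le r/4$. Consider the points $x\in B(x_0,r/2)$ with

$$u(x)=u_i(x),\qquad u(x+z)=u_j(x+z),\qquad |D_z\nabla u(x)|>16\delta. \tag{2.8}$$

For almost all of them, $\nabla u(x)=\nabla u_i(x)$ and $\nabla u(x+z)=\nabla u_j(x+z)$.

Join $x$ to $x+z$ by two segments parallel to $e_1$ and $e_2$. Outside a set of area $|z|\mathcal N(\delta)$, both gradients have oscillation at most $\delta$ on each segment. Put $\psi=u_j-u_i$. For the remaining $x$,

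$$16\delta<2\delta+|\nabla\psi(x)|,\qquad 0\le\psi(x)\le\psi(x)-\psi(x+z)\le\sqrt2\,|z|\,(|\nabla\psi(x)|+4\delta).$$

Hence, for some $e\in\{e_1,e_2\}$,

$$|\partial_e\psi(x)|>4\delta,\qquad |\psi(x)|\le3|z|\,|\partial_e\psi(x)|. \tag{2.9}$$

Suppose that a partition interval parallel to $e$ contains such a point, with $|\partial_e\psi(x)|=m$. On this interval $\partial_e\psi$ has oscillation at most $2\delta$. So it has constant sign, and its modulus lies between $m/2$ and $3m/2$. The points of the interval satisfying (2.9) therefore occupy a length of at most $18|z|$.

Thus the set (2.8) has area at most $19|z|\mathcal N(\delta)$. We take $\delta=2^{-k-4}$ and sum over the pairs $i,j$ and over a finite cover of $K$. With (2.7), this proves (2.5).

Finally, $\nabla u$ is bounded. So the integral in (2.6) is at most $C|z|\big(1+\sum_{4^{-k}\ge|z|}b_k\big)$, and the Cauchy–Schwarz inequality gives (2.6). □

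## 3. Local error of the neighbor-gradient update

Let $X$ be any translate of $\Delta x\,\mathbf Z^2$, and put $h=\sqrt2\,\Delta x$. Let $\mathcal D=\{-1,0,1\}^2\setminus\{0\}$ and $ND(x)=x+\Delta x\,\mathcal D$. The local error of a step of length $\ell$ in the direction predicted by $p$ is

$$\operatorname{err}(x,p,\ell)=u(x+\ell\hat a)+\frac{\ell}{f(x,\hat a)}-u(x),\qquad \hat a=a(x,p).$$

This is the quantity in [1, Theorem 2.1], where $p$ is the gradient at an accepted neighbor and $\ell$ is the distance along the ray to the accepted front. In the algorithm of [1], $\Delta x\le\ell\le(1+F_2/F_1)h$.

Fix $R\ge1$; constants may now also depend on $R$. With $x'$ restricted to points where $u$ is differentiable, we define the worst and the best error by

$$E^+(x)=\sup\{|\operatorname{err}(x,\nabla u(x'),\ell)|:\ |x'-x|\le Rh,\ 0\le\ell\le Rh\},$$

$$E^-(x)=\inf\{|\operatorname{err}(x,\nabla u(x'),\ell)|:\ x'\in ND(x),\ u(x')\le u(x),\ \Delta x\le\ell\le Rh\}.$$

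The condition $u(x')\le u(x)$ admits every neighbor accepted before $x$ when nodes are accepted in the order of their exact values. If $\hat a$ is not unique, all choices are included. If there is no admissible neighbor, we set $E^-(x)=0$. Thus $E^-\le E^+$. We measure the mean error by

$$\langle E^\pm\rangle=h^2\sum_{x\in X\cap K}E^\pm(x).$$

**Theorem 3.1.** *Assume (A). For every grid with $h\le c$,*

$$\langle E^+\rangle\le Ch^2\sqrt{\log(1/h)}.$$

*Proof.* Put $r=2Rh$, and let $\omega(x)$ be the oscillation of $\nabla u$ on $B(x,r)$. Let $p,q$ be values of $\nabla u$ in this disc, and let $\hat a=a(x,p)$. Then

$$1+f(x,\hat a)\,\hat a\cdot q=\big(1-H(x,q)\big)+\big(H(x,q)-H_p(x,p)\cdot q\big).$$

The first bracket is $O(h)$. By Euler's identity, the second is the Taylor remainder of $H(x,\cdot)$ at $p$. It is $O(|p-q|^2)$, because $|p|$ and $|q|$ are bounded above and below. Integration along the step gives

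$$E^+(x)\le Ch\,(\omega(x)^2+h). \tag{3.1}$$

We now count the nodes with $\omega(x)>C_1\delta$, where $\delta=2^{-k}\ge\sqrt h$ and $C_1$ is a large constant. Take such a node and any value $q=\nabla u(y)$ with $y\in B(x,r)$. There is $y_1\in B(x,r)$ such that $p=\nabla u(y_1)$ satisfies $|p-q|>C_1\delta/2$. Put $e=(q-p)/|q-p|$. For a.e. $y'\in B(y_1+2re,r)$, inequality (A.2) in the Appendix gives

$$r|q-p|-3r|\nabla u(y')-q|\le(\nabla u(y')-p)\cdot(y'-y_1)\le Cr^{3/2}\le Cr\delta .$$

If $C_1$ is large, then $|\nabla u(y')-q|>\delta$ a.e. on this disc. Hence

$$\int_{B(x,r)}\int_{|z|\le5r}\mathbf 1_{\{|D_z\nabla u(y)|>\delta\}}\,dz\,dy\ge\pi^2r^4 .$$

The discs $B(x,r)$, $x\in X$, have bounded overlap. By Theorem 2.1 on a compact neighborhood of $K$, there are at most $Cb_k4^k/h$ such nodes. Together with (3.1), this yields

$$\langle E^+\rangle\le Ch^2\Big(1+\sum_{4^{-k}\ge h}b_k\Big). \tag{3.2}$$

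The Cauchy–Schwarz inequality completes the proof. □

*Remark 3.1.* If $W$ is smooth in $x$, then $\nabla u$ has locally bounded variation. We may then take $b_k=O(2^{-k})$, and (3.2) gives $O(h^2)$. For one fixed speed satisfying (A), (3.2) gives $o(h^2\sqrt{\log(1/h)})$, since $(b_k)\in\ell^2$. A speed attaining the bound of Theorem 3.1 must therefore depend on $h$.

## 4. Solutions with many shocks

In this section, points are written $z=(t,y)$, $e_1$ and $e_2$ are the coordinate vectors, and all constants are absolute. We construct $u$ first and then define the slowness by $n=|\nabla u|$.

### 4.1 Construction

Let $\Omega_0=(0,8)\times(-4,4)$, $Q=[1,2]\times[0,1]$ and $u_0=\operatorname{dist}(\cdot,\partial\Omega_0)$. On the $1/2$-neighborhood of $Q$ we have $u_0=t$.

Let $(\alpha_k)_{k\ge1}$ be nonnegative, with $\sum\alpha_k^2\le1$. Let $\eta_k$ be the number $2^{1-k}+\sum_j2^{-|k-j|}\alpha_j$, rounded up to an integer power of $2$. Then

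$$\eta_k\ge\alpha_k,\qquad\eta_1\ge1,\qquad\tfrac12\le\eta_{k+1}/\eta_k\le2,\qquad\textstyle\sum\eta_k^2\le100 .$$

For a large power of two $\Lambda$, we set

$$\delta_k=\Lambda^{-k},\qquad\tau_k=\delta_k/\eta_k,\qquad\varepsilon_k=\delta_k\tau_k=\delta_k^2/\eta_k .$$

Up to constants, these are the strength, length and spacing of the shocks of generation $k$. Note that $\tau_{k+1}/\tau_k\le2/\Lambda$ and $\varepsilon_k\ge\delta_k^2/10$.

Fix $\zeta\in C_c^\infty(0,1)$ and $\beta_0\in C_c^\infty(-1,1)$, with values in $[0,1]$, such that $\zeta=1$ on $[1/4,3/4]$ and $\beta_0=1$ on $[-1/2,1/2]$. Put $\beta(\xi)=-|\xi|\beta_0(\xi)$. Let $L_1$ be a large constant.

Suppose that $u_{k-1}$ has been defined and is smooth near $Q$ except on finitely many *arcs*. Put $n_{k-1}=|\nabla u_{k-1}|$ and $V_{k-1}=\partial_yu_{k-1}/\partial_tu_{k-1}$. We obtain $u_k$ as follows.

1. Divide $[1,2]$ into intervals $[t_0,t_0+\tau_k]$. These refine the intervals of earlier generations.
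2. On each interval, solve $Y'=V_{k-1}(t,Y)$ from every initial value $Y(t_0)\in10\varepsilon_k\mathbf Z\cap[1/4,3/4]$. Discard a curve if it comes within vertical distance $2\varepsilon_k$ of an earlier arc lying over this interval.
3. Around each remaining curve, introduce the coordinates $T=(t-t_0)/\tau_k$ and $\xi=(y-Y(t))/\varepsilon_k$, and the *tube* $\{0<T<1,\ |\xi|<1\}$.
4. Keep a tube if $|\partial_y(n_{k-1}^2)|\le L_1$ throughout it. The central curves of the kept tubes are the arcs of generation $k$.
5. Put $\varphi_k=\varepsilon_k\delta_k\zeta(T)\beta(\xi)$ on each kept tube and $\varphi_k=0$ elsewhere. Set $u_k=u_{k-1}+\varphi_k$ and $\mu_k=n_k^2-n_{k-1}^2$.

### 4.2 Properties of the construction

On a tube, we write $\psi=\mathcal O(B)$ if

$$|\psi|+|\partial_T\psi|+|\partial_\xi\psi|+|\partial_\xi^2\psi|+|\partial_T\partial_\xi\psi|\le CB\qquad(\xi\ne0).$$

The product rule gives $\mathcal O(B)\mathcal O(B')=\mathcal O(BB')$.

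**Lemma 4.1.** *There are absolute constants $L_1,\Lambda_0$ such that the following statements hold for $\Lambda\ge\Lambda_0$ and all $k$.*

*(i) The tubes of generation $k$ are disjoint and lie in $Q$. The kept tubes have total area at least $1/40$.*

*(ii) On each kept tube, $P=\nabla u_{k-1}$ satisfies*

$$|P-e_1|+|\partial_TP|\le\Lambda^{-1/2},\qquad|\partial_\xi P|+|\partial_\xi^2P|+|\partial_T\partial_\xi P|\le\Lambda^{-1/2}\delta_k, \tag{4.1}$$

*and*

$$\nabla\varphi_k=\mathcal O(\delta_k),\qquad\mu_k=\mathcal O(\delta_k^2). \tag{4.2}$$

*(iii) The function $n_k^2$ is Lipschitz with an absolute constant.*

*Proof.* We use induction on $k$. The constants in (4.2) will be deduced from (4.1) alone. They are therefore independent of $k$ and $\Lambda$, and $\Lambda_0$ may be chosen after them.

*Number of tubes.* By (4.2) for the earlier generations, off the arcs,

$$|\nabla u_{k-1}-e_1|\le C/\Lambda,\qquad|\partial_yV_{k-1}|\le C\sum_{j<k}\tau_j^{-1}\le\frac{C}{\Lambda\tau_k}. \tag{4.3}$$

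In particular, the new tubes lie in $Q$. On a kept tube of generation $j<k$ with arc $Y_j$, (4.1) and (4.2) give

$$|V_{k-1}-Y_j'|\le|V_{k-1}-V_{j-1}|+|V_{j-1}-Y_j'|\le C\delta_j. \tag{4.4}$$

So, inside that tube, a new curve approaches $Y_j$ at a rate of at most $C\delta_j$. We have $\varepsilon_k\le\delta_j\tau_k\le2\varepsilon_j/\Lambda$. Hence $Y_j$ can cause a curve to be discarded only if the curve starts within $C\delta_j\tau_k$ of it.

At most $1/\varepsilon_j$ arcs of generation $j$ lie over a given interval. The number of curves discarded there is thus at most

$$C\sum_{j<k}\frac{\delta_j\tau_k}{\varepsilon_j\varepsilon_k}=\frac C{\varepsilon_k}\sum_{j<k}\frac{\tau_k}{\tau_j}\le\frac{C}{\Lambda\varepsilon_k}.$$

At least $1/(40\varepsilon_k)$ curves remain over each interval.

When two remaining curves are at most $4\varepsilon_k$ apart, no earlier arc lies between them. By (4.3), the logarithm of their distance then changes at a rate of at most $C/(\Lambda\tau_k)$. So their distance stays above $2\varepsilon_k$. The tubes of step 3 are therefore disjoint, with total area at least $1/20$.

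*Proof of (ii).* All earlier $\varphi_j$ and $\mu_j$ are smooth on a new tube. Where it meets a kept tube of generation $j$, the two coordinate systems are related by

$$\partial_\xi^{(k)}=\frac{\varepsilon_k}{\varepsilon_j}\partial_\xi^{(j)},\qquad\partial_T^{(k)}=\frac{\tau_k}{\tau_j}\Big(\partial_T^{(j)}+\frac{Y'-Y_j'}{\delta_j}\partial_\xi^{(j)}\Big). \tag{4.5}$$

Here $|Y'-Y_j'|\le C\delta_j$ by (4.3) and (4.4). Apply (4.5) to $P=e_1+\sum_{j<k}\nabla\varphi_j$. The two sums in (4.1) are at most $C/\Lambda$ and $C\sum_{j<k}\delta_j\varepsilon_k/\varepsilon_j\le C\delta_k/\Lambda$, respectively. This proves (4.1).

Since $Y'=P_2/P_1$ at $\xi=0$, we have $Y'=\mathcal O(1)$. The function $\vartheta=P_2-Y'P_1$ vanishes at $\xi=0$. By (4.1), its derivatives $\partial_\xi\vartheta$, $\partial_\xi^2\vartheta$ and $\partial_T\partial_\xi\vartheta$ are bounded by $C\delta_k$. Integration in $\xi$ gives $\vartheta=\mathcal O(\delta_k)$. Now

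$$\nabla\varphi_k=\delta_k^2\zeta'\beta\,e_1+\delta_k\zeta\beta'\,(-Y',1),\qquad \mu_k=2\delta_k^2\zeta'\beta P_1+2\delta_k\zeta\beta'\vartheta+|\nabla\varphi_k|^2, \tag{4.6}$$

and (4.2) follows. Moreover, $\mu_k$ is continuous across the arc, because $\beta=\vartheta=0$ and $|\beta'|=1$ on both sides of it. Thus $\mu_k$ is Lipschitz, with compact support in the kept tubes.

*Area of the kept tubes.* By (4.2), $|\partial_y\mu_j|\le C\eta_j$. For $i<j<k$, the function $\mu_i$ is smooth near the support of $\mu_j$, so

$$\Big|\int\partial_y\mu_i\,\partial_y\mu_j\Big|=\Big|\int\mu_j\,\partial_y^2\mu_i\Big|\le C\eta_i\eta_j\frac{\varepsilon_j}{\varepsilon_i}.$$

Consequently,

$$\int_Q|\partial_y(n_{k-1}^2)|^2\le C\sum_j\eta_j^2\le C.$$

By (4.5), the oscillation of $\partial_y(n_{k-1}^2)$ on a new tube is at most $C\sum_{j<k}\eta_j\tau_k/\tau_j\le1$. Hence $|\partial_y(n_{k-1}^2)|\ge L_1-1$ throughout every tube rejected in step 4. For large $L_1$, these tubes have total area at most $1/40$. This proves (i).

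*Proof of (iii).* Step 4 and induction give $|\partial_y(n_k^2)|\le L_1+C$ a.e. As in (4.4), $|V_k-Y_j'|\le C\delta_j$ on the kept tubes of generation $j\le k$. Therefore

$$|(\partial_t+V_k\partial_y)\,n_k^2|\le C\sum_{j\le k}\delta_j^2/\tau_j\le C .$$

This bounds $\partial_t(n_k^2)$ as well. □

By Lemma 4.1, $u_k\to u$ and $n_k\to n$ uniformly. The limit $n$ takes values in $[1/2,2]$ and has an absolute Lipschitz constant.

Each $\varphi_k$ is minus the modulus of a smooth function, so each $u_k$ is semiconcave. A semiconcave function satisfying $|\nabla u_k|=n_k$ a.e., with $n_k$ continuous, is a viscosity solution ([8, Section 5.3]). By stability, $u$ is the viscosity solution of

$$|\nabla u|=n\ \text{ in }\Omega_0,\qquad u=0\ \text{ on }\partial\Omega_0. \tag{4.7}$$

Call a point $z_0$ of an arc of generation $k$ *central* if $1/3\le T\le2/3$. By Lemma 4.1(i), the central parts of these arcs have total $t$-length at least $1/(240\varepsilon_k)$. On $B(z_0,\varepsilon_k/4)$ we have $\zeta=\beta_0=1$, and later generations change the gradient by at most $C\delta_k/\Lambda$. So (4.1) and (4.6) give, on this disc,

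$$\nabla u=P(z_0)-\delta_k\operatorname{sgn}(\xi)\,e_2+O(\Lambda^{-1/2}\delta_k). \tag{4.8}$$

### 4.3 Sharpness of the regularity theorem

**Theorem 4.1.** *There are absolute constants $c,k_0,L_0>0$ with the following property. For every nonnegative sequence with $\sum b_k^2\le1$, there is an $L_0$-Lipschitz function $n:\Omega_0\to[1/2,2]$ such that the solution of (4.7) satisfies*

$$\big|\{z\in Q:|\nabla u(z+se_2)-\nabla u(z)|>2^{-k}\}\big|\ge c\,b_k4^ks$$

*for all $k\ge k_0$ and $0<s\le4^{-k}/50$.*

*Proof.* Take a large $\Lambda=2^{k_0}$ and $\alpha_j=\max\{b_k:\lfloor k/k_0\rfloor=j\}$. For $j=\lfloor k/k_0\rfloor$ we have $2^{-k}\le\delta_j\le\Lambda2^{-k}$ and $s<\varepsilon_j/4$. By (4.8), the increment exceeds $\delta_j$ at almost every point lying less than $s$ below a central point of generation $j$. These points have area at least

$$\frac{s}{240\varepsilon_j}=\frac{s\eta_j}{240\delta_j^2}\ge c\,b_k4^ks.\qquad\square$$

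For a given small $s$, take $b_k=N^{-1/2}$ for the $N$ indices allowed in Theorem 4.1, and $b_k=0$ otherwise. Then $\int_Q|D_{se_2}\nabla u|^2\ge cs\sqrt{\log(1/s)}$. Thus (2.6) is sharp too.

## 5. Lower bounds for the neighbor-gradient update

We now place examples on the grid by a linear change of variables $z=Ax$. We take $\Omega=A^{-1}\Omega_0$, and let $K$ be the preimage of the closed $1/4$-neighborhood of $Q$. Constants depend only on $A$ and $R$.

The quantity $E^-(x)$ is defined for every $x\in K$, and the average of $\langle E^-\rangle$ over all translates of the grid is $2\int_KE^-$. In both examples, $u-u_0$ is supported in $Q$, and $u_0$ is affine near $Q$. So we may translate this perturbation instead of the grid. A lower bound for $\int_{A^{-1}Q}E^-$ therefore gives the same lower bound for $\langle E^-\rangle$ on any prescribed grid, for a suitable translate of the speed. The translate can also be chosen so that the value function is differentiable at all the nodes involved.

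### 5.1 Elliptic speed profiles

Call a symmetric positive definite matrix $M$ *non-acute* if $d\cdot Md'<0$ for two consecutive directions $d,d'\in\mathcal D$. This is the case in which the eight-point stencil fails the usual acuteness condition for fast marching.

An example is the profile $(1+(5a_1-10a_2)^2)^{-1/2}$ of Tests 1 and 3 in [1]. For it, $d=(1,0)$ and $d'=(1,1)$ give $d\cdot Md'=-24$.

**Theorem 5.1.** *Let $M$ be non-acute and $R\ge1$. There are a parallelogram $\Omega$, a compact set $K\subset\Omega$ and constants $c,L_0,h_0>0$ such that the following statements hold for speeds of the form*

$$f(x,a)=\frac1{n(x)\sqrt{a\cdot Ma}},\qquad\tfrac12\le n\le2,\quad\operatorname{Lip}n\le L_0 .$$

*(i) For every grid with $h\le h_0$, there is such a speed with*

$$\langle E^-\rangle\ge c\,h^2\sqrt{\log(1/h)}.$$

*(ii) There is one such speed for which, for all $h\le h_0$, the average of $\langle E^-\rangle$ over the translates of the grid is at least*

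$$c\,h^2\,\frac{\sqrt{\log(1/h)}}{\log\log(1/h)}.$$

*Proof.* Let $d,d'$ be consecutive directions with $d\cdot Md'<0$. Every vector of $\mathcal D$ lies in the cone spanned by $d'$ and $-d$, or in the opposite cone. The image of the first cone under $M^{1/2}$ has opening less than $\pi/2$. Composing $M^{1/2}$ with a rotation, we obtain $A$ such that $A^TA=M$ and every vector of $A\mathcal D$ lies in the open first or third quadrant. Let $\kappa>0$ be the smallest modulus of a coordinate of these vectors.

Take $u$ and $n$ from Section 4, with $\Lambda$ large in terms of $A$ and $R$. Then $u(Ax)$ is the value function for the speed $1/(n(Ax)|Aa|)$. We work in the coordinates $z=Ax$. There, the direction predicted by a gradient $p$ is $-p/|p|$, and the step has length $\ell'\in[ch,Ch]$. Since $|\nabla u-e_1|\le C/\Lambda$ near $Q$, the neighbors with lower values are exactly those in the third quadrant.

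Fix $k$ with $\delta_k^2\ge C_2h$, where $C_2$ is a large constant. Let $Z_k$ be the set of points

$$z=z_0+\sigma e_2,\qquad\kappa\Delta x/4\le\sigma\le\kappa\Delta x/2,$$

where $z_0$ is a central point of generation $k$. Its area is at least $ch/\varepsilon_k$. The neighbors of $z$ and all steps from $z$ lie in $B(z_0,\varepsilon_k/4)$.

The arc has slope $O(\Lambda^{-1/2})$. Hence *every* neighbor with a lower value lies below the arc, whereas $z$ lies above it. By (4.8), the gradient at any such neighbor is

$$p=P(z_0)+\delta_ke_2+O(\Lambda^{-1/2}\delta_k).$$

The arc is tangent to $P(z_0)$ at $z_0$, and by (4.1) its slope varies by $O(\delta_k)$ in the disc. So the height above the arc changes by at most $C\delta_kh$ along the step. For large $\Lambda$, the step stays above the arc. Near the step, the gradient is therefore

$$q=P(z_0)-\delta_ke_2+O(\Lambda^{-1/2}\delta_k).$$

The angle between $p$ and $q$ is at least $\delta_k$, and $|q|=n(z)+O(h)$. Thus

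$$n(z)-q\cdot\frac p{|p|}\ge c\delta_k^2-Ch\ge\frac c2\,\delta_k^2 .$$

Integration along the step gives $E^-\ge ch\delta_k^2$ a.e. on $A^{-1}Z_k$.

The sets $Z_k$ are disjoint. Indeed, arcs of generation $k$ stay at vertical distance more than $2\varepsilon_k$ from earlier arcs, and $\kappa\Delta x<\varepsilon_k$. Consequently,

$$\int_{A^{-1}Q}E^-\ge c\sum_{k\le N}\frac h{\varepsilon_k}\,h\delta_k^2=ch^2\sum_{k\le N}\eta_k\ge ch^2\sum_{k\le N}\alpha_k,$$

where $N=\max\{k:\delta_k^2\ge C_2h\}$ is of order $\log(1/h)$.

For (i), take $\alpha_k=N^{-1/2}$ for $k\le N$ and $\alpha_k=0$ otherwise. For (ii), take $\alpha_k=c/(\sqrt k\log(k+1))$. □

### 5.2 Polygonal speed profiles

The bound $\langle E^+\rangle\le Ch$ always holds, because $u$ is Lipschitz. The next example shows that the standing assumptions of [1], which do not include (A), imply no better uniform bound.

**Theorem 5.2.** *Let $R\ge1$. There are a parallelogram $\Omega$, a compact set $K\subset\Omega$ and constants $c,L_0,h_0>0$ such that, for every grid with $h\le h_0$, some speed*

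$$f(x,a)=\frac1{n(x)\,(|3a_1+a_2|+|2a_1+a_2|)},\qquad\tfrac12\le n\le2,\quad\operatorname{Lip}n\le L_0,$$

*satisfies $\langle E^-\rangle\ge ch$.*

*Proof.* Let $Ax=(3x_1+x_2,\,2x_1+x_2)$. Then $A\mathcal D=\pm\{(1,1),(2,1),(3,2),(4,3)\}$. In the coordinates $(t,y)=Ax$, the equation is $\max(|u_t|,|u_y|)=n$.

Put $\varepsilon=(4+2R\|A\|)\Delta x$ and $\sigma=\operatorname{dist}(y,2\varepsilon\mathbf Z)$. Let $y_1$ be the largest multiple of $2\varepsilon$ in $[0,1]$. On $[1,2]\times[0,y_1]$, with $\zeta=\zeta(t-1)$, define

$$u=t+\zeta\,(\sigma+\sigma^2/2),\qquad n=\max\{1+\zeta'(\sigma+\sigma^2/2),\ \zeta\,(1+\sigma)\}.$$

Elsewhere put $u=u_0$ and $n=1$. Then $n$ is Lipschitz uniformly in $\varepsilon$, and $1/2\le n\le2$ for small $h$.

The equation holds a.e., so $u$ is a subsolution by convexity. Away from the segments $\sigma=0$ in the rectangle, $u$ is locally semiconcave and hence a supersolution. On these segments $n=1$, and every subgradient has first component $1$. So $u$ is the viscosity solution.

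Consider the points with $4/3\le t\le5/3$ which lie less than $\Delta x$ above a segment $\sigma=0$ with $0<y<y_1$. They form a set of area at least $c$. At such a point, all neighbors in the first quadrant have larger values, while the neighbor in the direction $-(2,1)$ has a smaller value.

All neighbors in the third quadrant lie below the segment, where $\nabla u=(1,-1-\sigma)$. Each of them therefore predicts the unique direction $+e_2$. The function $u$ increases along the resulting step, so the local error is at least the travel time. Hence $E^-\ge ch$ at all these points. □

## 6. Conclusion

We have determined the worst-case mean local error caused by choosing the control from an exact neighboring gradient, in the interior of a planar domain. It has order $h^2\sqrt{\log(1/h)}$ under (A), and order $h$ for general Lipschitz speeds. No rule for selecting among the accepted neighbors improves these orders. Under (A), the logarithmic factor comes from weak shocks at many scales, whose abundance obeys a sharp square summability law. Our upper bound uses a reduction to one space dimension, and the sharp modulus in dimensions $d\ge3$ is left open.

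## Appendix

Assume (A) and put $F(x,w)=\max\{-p\cdot w:H(x,p)\le1\}$. By Legendre duality, the Hessian of $F^2/2$ in $w$ lies between $\lambda I$ and $\lambda^{-1}I$. Also, $|F(x,w)-F(y,w)|\le C|w||x-y|$.

Let $d(x,y)$ be the minimum of $\int F(\gamma,\gamma')$ over paths from $x$ to $y$. For a compact set $\Gamma$ and a continuous function $\phi$, the function

$$U(x)=\min_{y\in\Gamma}\{d(x,y)+\phi(y)\}$$

is Lipschitz and solves $H(x,\nabla U)=1$ off $\Gamma$. The value function is the case $\Gamma=\partial\Omega$, $\phi=0$ ([18]). The first lemma follows the usual path perturbation proof of semiconcavity ([8, 9]).

**Lemma 1.** *Let $B$ be a disc of diameter at most $1$, at distance at least $\rho\in(0,1]$ from $\Gamma$. For $x,y\in B$, wherever the gradients exist,*

$$U(y)\le U(x)+\nabla U(x)\cdot(y-x)+C\big(|y-x|^{3/2}+|y-x|^2/\rho\big), \tag{A.1}$$

$$(\nabla U(y)-\nabla U(x))\cdot(y-x)\le C\big(|y-x|^{3/2}+|y-x|^2/\rho\big). \tag{A.2}$$

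*If $W$ is regularized, then $U$ is semiconcave on $B$.*

*Proof.* Let $\gamma$ be an optimal path from $x$, parametrized so that $F(\gamma,\gamma')=1$. Its duration is at least $c\rho$. For $\tau\le c\rho$ and $|z|\le1$, replace its initial part by $\gamma(s)\pm(1-s/\tau)z$, $0\le s\le\tau$. Since $F\le(1+F^2)/2$,

$$F(\gamma,\gamma'+w)+F(\gamma,\gamma'-w)\le2+|w|^2/\lambda .$$

Together with the Lipschitz bound in $x$, this gives

$$U(x+z)+U(x-z)-2U(x)\le C(\tau|z|+|z|^2/\tau).$$

With $\tau=\min(|z|^{1/2},c\rho)$, the right side is at most $C(|z|^{3/2}+|z|^2/\rho)$.

Now put $z=y-x$ and $\psi(s)=U(x+sz)-U(x)$. The estimate centered at $x+sz$ yields

$$\frac{\psi(2s)}{2s}\le\frac{\psi(s)}s+C\big(s^{1/2}|z|^{3/2}+s|z|^2/\rho\big).$$

Summing over $s=1/2,1/4,\dots$ proves (A.1). Exchanging $x$ and $y$ and adding proves (A.2).

If $W$ is regularized, then $F^2$ is locally $C^{1,1}$ jointly in $(x,w)$. The same paths with $\tau=c\rho$ then bound the second difference by a multiple of $|z|^2$. □

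**Lemma 2.** *Let $\theta>0$ be small, and let $\rho=\min(\theta^2,\operatorname{dist}(K,\partial\Omega)/2)$. For each $x_0\in K$, the function $u$ is the minimum on $B(x_0,\theta\rho)$ of at most $C/\theta$ functions $u_i$ of the form $U$. Their sets $\Gamma_i$ lie on $\partial B(x_0,\rho)$. There are vectors $p_i$ with $H(x_0,p_i)=1$ such that*

$$|\nabla u_i-p_i|\le C\theta\quad\text{a.e. on }B(x_0,\theta\rho).$$

*Proof.* Divide $\partial B(x_0,\rho)$ into closed arcs $\Gamma_i$ of length at most $\theta\rho$, and put

$$u_i(x)=\min_{y\in\Gamma_i}\{d(x,y)+u(y)\}.$$

By Bellman's principle, $u=\min_iu_i$ inside the circle. Choose $y_i\in\Gamma_i$ and set $p_i=-F_w(x_0,y_i-x_0)$. Then $H(x_0,p_i)=1$.

Let $x\in B(x_0,2\theta\rho)$ and $y\in\Gamma_i$. Optimal paths between these points have length $O(\rho)$, so $d(x,y)=F(x_0,y-x)+O(\rho^2)$. The gradient in $x$ of $F(x_0,y-x)$ is $p_i+O(\theta)$. Hence, for $x\in B(x_0,\theta\rho)$ and $|z|=\theta\rho$,

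$$u_i(x+z)-u_i(x)\ge p_i\cdot z-C\theta|z|-C\rho^2 .$$

We compare this with (A.1) and use $\rho\le\theta^2$. This gives $(p_i-\nabla u_i(x))\cdot z\le C\theta|z|$ for every such $z$, which proves the lemma. □
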